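# Exact Sup-Norm Efficiency Bound for Nonparametric Censored Quantile Regression: A Test-Inversion Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a censored conditional quantile are usually ranked by the variance of the leading term in a Bahadur representation. This paper determines how far they can be improved under uniform loss. Suppose that all quantile curves up to a given level lie in one known Hölder ball. Under continuity and positivity conditions, and a bound on the ratio of the censoring density to the survival density, we find the exact local minimax constant for each curve and its derivatives in the interior of the design. The result holds for every smoothness order and dimension. The constant is attained by the midpoint of a band whose coverage is guaranteed in finite samples. It equals the classical Korostelev–Donoho constant, evaluated at the Kaplan–Meier variance, if and only if a covariance inequality holds. Without censoring, the inequality holds at all modelled levels exactly when the conditional law is bi-log-concave on that range. Where it fails, the bound is strictly smaller, and for Lomax survival times the gap is unbounded. Censoring that occurs only after the target quantile can also raise the bound by an unbounded factor.

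*Key words and phrases.* Bahadur representation; bi-log-concavity; confidence band; exact minimax constant; optimal recovery; quantile regression; random censoring; redistribution of mass.

# 1 Introduction

Consider a survival time $T$, possibly transformed, and a censoring time $C$ that are independent given a covariate $X\in R^p$. The data are $n$ independent copies of $(Y,X,d)$, where
$$Y=\min(T,C),\qquad d=I(T\le C).$$
Write $F(\cdot|x)$ and $G(\cdot|x)$ for the conditional distribution functions of $T$ and $C$. The targets are the curve
$$Q_\tau(x)=\min\{t:F(t|x)\ge\tau\}$$
and its partial derivatives.

Several kernel methods are available. One can invert the conditional Kaplan–Meier (K-M) estimator (Beran, 1981; Dabrowska, 1992). One can also reweight the local polynomial estimator of Chaudhuri (1991), as Kong, Linton and Xia (2013) do with inverse censoring probabilities. Kong and Xia (2017) use instead the redistribution-of-mass (RDW) weights of Efron (1967), Portnoy (2003) and Wang and Wang (2009). They state a Bahadur representation uniform in $x$ and $\tau$, and use its variance to argue that these weights are more efficient. A comparison of two methods leaves open how far either is from the best possible one.

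For Gaussian mean regression over a Hölder ball, the best constant under uniform loss was found by Korostelev (1993) and Donoho (1994). Bertin (2004) and Gaïffas (2007) treated random designs, the latter with a constant that varies with $x$. It is natural to guess that the answer for censored quantiles is the same constant with the K-M variance inserted. Call this guess $K_1$.

The guess is wrong in general. Uniformity in $\tau$ leads Kong and Xia to place a whole family of quantile curves in the same Hölder ball, and this makes the other curves informative about the one being estimated. We assume such a common bound at all levels up to a fixed one. Under the regularity conditions of Section 3, we prove the following.

- The exact local minimax constant $K$ is the value of a variational problem that couples the levels. One procedure attains it simultaneously over compact sets of levels and interior covariate values (Theorems 1 and 2). The procedure uses the Hölder exponent and radius, but no estimate of $F$, $G$ or the design density.

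- We have $K=K_1$ if and only if the target K-M quantile has no asymptotic covariance with another modelled quantile that exceeds its own variance (Theorem 3). For complete data, requiring this at all levels characterizes bi-log-concavity.

- An estimator with a single-kernel Bahadur representation, whose variance is at least the K-M variance, cannot do better than $K_1$ (Theorem 4). For Lomax survival times with tail parameter $\nu$, the efficiency corresponding to $K_1$ is of exact order $1/\nu$ at each level below the top one (Proposition 1).

- Redistribution of mass rests on the principle that it does not matter where an observation lies above the quantile. This principle can be arbitrarily costly. Two censoring laws that agree up to $Q_\tau(x)$ can have efficiency bounds in an arbitrarily large ratio (Proposition 1).

Several ingredients are borrowed. The martingale residuals indexed by quantile level are those of Peng and Huang (2008). Confidence bands obtained by inverting local tests appear in Dümbgen (2003) and, for one uncensored isotonic quantile curve, in Dümbgen and Lüthi (2022). Taking the midpoint of a feasible set is standard in optimal recovery (Micchelli and Rivlin, 1977). The lower bound uses Korostelev's device of many independent signs.

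Quantile levels have also been pooled by Kai, Li and Zou (2010), under a location-scale model that is not assumed here. Asymptotic bands for the uncensored quantile process are given by Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019). We have not found the coupled constant, or the criterion for $K=K_1$, in the literature, even for complete data.

Section 2 defines the procedure and Section 3 lists the assumptions. Section 4 states the main results, which Section 5 applies to particular survival models. All proofs are in the Appendix.

# 2 The estimation method

We index levels by the cumulative hazard $a=-\log(1-\tau)$ and write $Q(a,x)=Q_\tau(x)$. Fix a top level $\bar a<\infty$. Let $X$ take values in a compact convex set $\mathcal D$ with nonempty interior.

Fix $s,L>0$, and let $k$ be the largest integer strictly below $s$. For a multi-index $j$, let $[j]$ be the sum of its entries. Define
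$$|u|_s=\max_{[j]=k}\ \sup_{x\ne x'}\frac{|D^ju(x)-D^ju(x')|}{\|x-x'\|^{s-k}},$$
where the supremum is over the domain of $u$. Let $\mathcal Q$ be the class of continuous functions $q$ on $(0,\bar a]\times\mathcal D$ that are nondecreasing in $a$ and satisfy $|q(a,\cdot)|_s\le L$ for every $a$. We estimate $D^rQ$, a derivative in $x$ of fixed order $[r]\le k$. For $n\ge3$, put
$$h=(\log n/n)^{1/(2s+p)},\qquad \psi=h^s,\qquad \kappa=\frac p{2s+p}.$$
Thus $nh^p\psi^2=\log n$ and $h^{-p}=n^{\kappa+o(1)}$.

For a candidate $q\in\mathcal Q$, define
$$N_i^q(a)=d_iI\{Y_i\le q(a,X_i)\},\qquad R_i^q(a)=I\{Y_i>q(a,X_i)\},$$
$$M_i^q(a)=N_i^q(a)-\int_0^aR_i^q(b)\,db,$$
with $N_i^q(0)=0$. Let $\varphi(a,x)=\sum_l\varphi_l(x)I(a_{l-1}<a\le a_l)$ be a bounded step function of $a$. Set
$$\ell(q,\varphi)=\sum_{i,l}\varphi_l(X_i)\{M_i^q(a_l)-M_i^q(a_{l-1})\}-\sum_i\int_0^{\bar a}(e^\varphi-1-\varphi)(b,X_i)\,R_i^q(b)\,db. \tag{1}$$
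This is the log likelihood ratio for multiplying the hazard implied by $q$ by $e^\varphi$. Given $\alpha\in(0,1)$, we apply two families of tests.

*Fine tests.* Consider the sets $(a',a'']\times B$, where $B\subset R^p$ is a bounded box with rational corners and $a'/\bar a,\ a''/\bar a\in[0,1]$ are rational. List all finite rational linear combinations of their indicators as $\Phi_1,\Phi_2,\dots$. Let $\mathcal G_n=\mathcal D\cap(h/\log n)\mathbb Z^p$. For every $j\ge1$ and $z\in\mathcal G_n$, require
$$\ell(q,\varphi)\le\log(2^{j+1}|\mathcal G_n|/\alpha),\qquad \varphi(a,x)=\psi\,\Phi_j\{a,(x-z)/h\}. \tag{2}$$

*Coarse tests.* Let $\mathcal E$ consist of the sets $B\cap\{\pi>0\}$, where $B$ is any box and $\pi$ is a polynomial of degree at most $k$. Consider the functions
$$\varphi(a,x)=\pm j\psi\,I(a'<a\le a'')I(x\in E),$$
where $1\le j\le\lceil\log n\rceil$, $E\in\mathcal E$, and $a',a''\in[0,\bar a]$ are multiples of $\bar a/n$. Let $J_n$ be the number of these functions that are distinct when $x$ is restricted to $X_1,\dots,X_n$. For each of them, require
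$$\ell(q,\varphi)\le\log(2J_n/\alpha). \tag{3}$$
The class $\mathcal E$ has finite Vapnik–Chervonenkis (VC) dimension, so $\log J_n=O(\log n)$.

Let $\mathcal C_n$ be the set of $q\in\mathcal Q$ that satisfy (2) and (3). The confidence band is
$$\Big[\inf_{q\in\mathcal C_n}D^rq(a,x),\ \sup_{q\in\mathcal C_n}D^rq(a,x)\Big].$$
Denote its half-width by $W_n(a,x)$ and its midpoint by $\hat D_n(a,x)$.[1] The coarse tests secure the rate of convergence, and the fine tests secure the constant.

# 3 Notations and assumptions

We use the following conditions on the law $P$ of $(X,T,C)$.

[A1] $T$ and $C$ are independent given $X$, each $F(\cdot|x)$ is continuous, and the restriction of $Q$ to $a\le\bar a$ belongs to $\mathcal Q$.

[A2] $X$ has a continuous positive density $f_X$ on $\mathcal D$.

[A3] $T$ has a bounded conditional density $f$. Both $Q$ and $\partial_aQ$ are continuous on $(0,\infty)\times\mathcal D$, and $\partial_aQ>0$.

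[A4] $C$ has a bounded conditional density $g$, apart from possible mass at $+\infty$. There are $a^+>\bar a$ and $M_0<\infty$ such that $g(t|x)\le M_0f(t|x)$ for $t\le Q(a^+,x)$. The function $g\{Q(a,x)|x\}$ is continuous on $(0,a^+]\times\mathcal D$, and $G\{Q(a^+,x)|x\}<1$ for all $x$.

Complete data correspond to $C=\infty$. For $0<\eta<1/2$, let $\mathcal N_\eta(P)$ be the set of laws that satisfy [A1]–[A4], give $(X,C)$ the same distribution as $P$ does, and have a conditional survival density between $(1-\eta)f$ and $(1+\eta)f$.

The hazard rate and the probability of being at risk at level $a$ are
$$\lambda(a,x)=1/\partial_aQ(a,x),\qquad R(a,x)=e^{-a}[1-G\{Q(a,x)|x\}].$$
By [A3] and [A4], $R$ is continuous and positive on $[0,a^+]\times\mathcal D$. Its derivative in $a$ is bounded there, and is continuous for $a>0$. The asymptotic covariance function of K-M quantiles for a sample drawn at $X=x$ is
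$$\Gamma_x(a,b)=\frac{A(a\wedge b,x)}{\lambda(a,x)\lambda(b,x)},\qquad A(a,x)=\int_0^a\frac{db}{R(b,x)}.$$
Write $\sigma^2(a,x)=\Gamma_x(a,a)$.

Let $\|\cdot\|_2$ be the norm of $L^2(R^p)$. Let $\mathcal W(x)$ be the set of paths $w(b)=\int_0^b\dot w(t)\,dt$ in $L^2(R^p)$ such that
$$|w(b)|_s\le L\lambda(b,x)\quad(0<b\le\bar a),\qquad I_x(w):=f_X(x)\int_0^{\bar a}\|\dot w(b)\|_2^2\,R(b,x)\,db\le2\kappa. \tag{4}$$
Here $w(b,y)$ represents a local perturbation of the cumulative hazard, and $I_x(w)$ is its Fisher information. The efficiency bound will be
$$K(a,x)=\sup_{w\in\mathcal W(x)}\frac{D^rw(a,0)}{\lambda(a,x)}. \tag{5}$$

To define the classical constant, put
$$\theta=\frac{2(s-[r])}{2s+p},\qquad c_*=\sup\{D^ru(0):|u|_s\le1,\ \|u\|_2\le1\},$$
$$K_1(a,x)=c_*L^{1-\theta}\Big\{\frac{2\kappa\,\sigma^2(a,x)}{f_X(x)}\Big\}^{\theta/2}. \tag{6}$$
For $p=1$, $s\le1$ and a uniform design on $[0,1]$, this is Korostelev's constant $L^{1/(2s+1)}\{\sigma^2(s+1)/(2s^2)\}^{s/(2s+1)}$.

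# 4 Convergence rate and exact constant

Coverage requires no regularity of the design or of the censoring law.

**Lemma 1.** *Under [A1] alone, $P(Q\in\mathcal C_n\mid X_1,\dots,X_n)\ge1-\alpha$ for every $n\ge3$.*

In the next two theorems, $K$ is computed at $P$, and $Q'$ is the quantile function of $P'$.

**Theorem 1.** *Let $P$ satisfy [A1]–[A4], and let $\alpha=\alpha_n$ with $\log(1/\alpha_n)=o(\log n)$. Fix $\varepsilon>0$, $a_0\in(0,\bar a]$ and a compact set $\mathcal D_0$ in the interior of $\mathcal D$. Then, for some $\eta>0$,*
$$\inf_{P'\in\mathcal N_\eta(P)}P'\Big\{W_n\le(1+\varepsilon)Kh^{s-[r]}\ \text{ on }[a_0,\bar a]\times\mathcal D_0\Big\}\to1.$$
*If also $\alpha_n\to0$, the same holds with $|\hat D_n-D^rQ'|$ in place of $W_n$.*

**Theorem 2.** *Let $P$ satisfy [A1]–[A4]. Fix $a\in(0,\bar a]$, an interior point $x_0$ and a neighbourhood $U\subset\mathcal D$ of $x_0$. For all $\varepsilon,\eta>0$,*
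$$\sup_{\tilde D_n}\ \inf_{P'\in\mathcal N_\eta(P)}P'\Big\{\sup_{x\in U}|\tilde D_n(x)-D^rQ'(a,x)|\le(1-\varepsilon)K(a,x_0)h^{s-[r]}\Big\}\to0,$$
*where the first supremum is over all estimators.*

Thus $K$ cannot be lowered even at one level and near one point. This remains true for an estimator that is given $G$ and $f_X$. We next compare $K$ with the classical constant.

**Theorem 3.** *Assume [A1]–[A4], fix $(a,x)\in(0,\bar a]\times\mathcal D$, and let*
$$\beta=\sup_{0<b\le\bar a}\frac{\Gamma_x(a,b)}{\Gamma_x(a,a)}\in[1,\infty].$$
*Then $K>0$ and $\beta^{-(1-\theta)}K_1\le K\le K_1$. Moreover, $K=K_1$ if and only if $\beta=1$.*

Dümbgen, Kolesnyk and Wilke (2017) call $F$ bi-log-concave when $\log F$ and $\log(1-F)$ are both concave. Every log-concave density gives such an $F$.

**Corollary 1.** *Assume [A1]–[A4] and fix $x$.*

*(i) $K(a,x)=K_1(a,x)$ for all $a\le\bar a$ if and only if $\lambda(\cdot,x)$ and $A(\cdot,x)/\lambda(\cdot,x)$ are both nondecreasing on $(0,\bar a]$.*

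*(ii) Without censoring, this is equivalent to bi-log-concavity of $F(\cdot|x)$ on $(-\infty,Q(\bar a,x)]$. Such bi-log-concavity gives $K=K_1$ under every censoring law allowed by [A4].*

We now turn to estimators with a Bahadur representation of the usual form. Fix $P,a,x_0$ and $U$ as in Theorem 2. Say that $\tilde D_n$ is a *single-kernel estimator with variance $V>0$* if, along every sequence $P_n\in\mathcal N_{\eta_n}(P)$ with $\eta_n\to0$,
$$h^{[r]}\tilde D_n(x)=\int H(y)Q_n(a,x+hy)\,dy+\frac1{nh^pf_X(x)}\sum_iH\Big(\frac{X_i-x}h\Big)\xi_{ni}+o_{P_n}(\psi) \tag{7}$$
uniformly in a fixed neighbourhood of $x_0$. Here $Q_n$ is the quantile function of $P_n$, and the following are required.

- The fixed kernel $H$ is bounded and compactly supported, and $\int H\pi=D^r\pi(0)$ for polynomials $\pi$ of degree at most $k$. A constant multiple of the bandwidth can be absorbed into $H$.
- The scores $\xi_{ni}=\xi_n(Y_i,X_i,d_i)$ are uniformly bounded and have mean zero given $X_i$. Their variance given $X_i=x$ tends to $V$ as $n\to\infty$ and $x\to x_0$.

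**Theorem 4.** *Assume [A1]–[A4]. For every single-kernel estimator with variance $V$ and every $\varepsilon>0$, there are $\eta_n\to0$ and $P_n\in\mathcal N_{\eta_n}(P)$ such that*
$$P_n\Big\{\sup_{x\in U}|\tilde D_n(x)-D^rQ_n(a,x)|\ge(1-\varepsilon)(V/\sigma^2)^{\theta/2}K_1h^{s-[r]}\Big\}\to1,$$
*where $\sigma^2$ and $K_1$ are evaluated at $(a,x_0)$.*

Define efficiency as the limiting ratio of sample sizes that give the same local worst-case error. Since $h^{s-[r]}=(\log n/n)^{\theta/2}$, a single-kernel estimator has efficiency at most
$$\frac{\sigma^2}V\times\Big(\frac K{K_1}\Big)^{2/\theta}. \tag{8}$$
The first factor is the one that comparisons of weighting schemes address. The second is the same for all such schemes.

**Remark 1.** The ratio $\Gamma_x(a,b)/\Gamma_x(a,a)$ describes how far curve $b$ moves under the least informative perturbation that moves curve $a$ by one unit. If the ratio exceeds one, curve $b$ reaches the edge of the Hölder ball first. The classical least favourable perturbation is then outside the model.

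**Remark 2.** By the Cauchy–Schwarz inequality, $\beta=1$ at any level that maximizes $\sigma^2(\cdot,x)$ over $(0,\bar a]$. The gains therefore occur at the other levels. This is why Theorems 1 and 2 use a level-dependent normalization.

**Remark 3.** Our assumptions and those of Kong and Xia (2017) are not nested. They impose the Hölder bound on a central range of levels. We impose it at all low levels too, and we bound $g/f$. On the other hand, we need only continuity of the densities.

**Remark 4.** The procedure shows that the bound is attainable, but we do not give an efficient algorithm for it. Boundary points and adaptation to unknown $(s,L)$ are not treated.

# 5 Applications to survival models

Fix $x$ and write $\bar G(b)=1-G\{Q(b,x)|x\}$. Corollary 1 of Kong and Xia (2017) reports a variance for the RDW estimator when the pilot bandwidth dominates the main one. After integration by parts, its scalar factor is
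$$V_{RDW}=\frac1{\lambda(a)^2}\int_0^a\frac{e^b\,\bar G(b)}{\bar G(a)^2}\,db,\qquad\text{whereas}\qquad\sigma^2=\frac1{\lambda(a)^2}\int_0^a\frac{e^b}{\bar G(b)}\,db.$$
Hence $V_{RDW}>\sigma^2$ whenever any censoring occurs before the quantile.[2]

For example, take exponential $T$ and proportional censoring $1-G=(1-F)^\gamma$. Then $K=K_1$ by Corollary 1. At the median, (8) takes the following exact values, and it tends to zero as $\gamma\to\infty$.

| $\gamma$ | Censoring rate | Bound (8) at $V=V_{RDW}$ |
|---|---|---|
| 1 | 1/2 | $3/(8\log2)\approx0.54$ |
| 2 | 2/3 | $7/24\approx0.29$ |
| 3 | 3/4 | $5/32\approx0.16$ |

The second factor in (8) matters when tails are heavy. For a location model with Student errors, $A(b)/\lambda(b)\ge(F/f)\{Q(b)\}\to\infty$ as $b\to0$. Thus $K<K_1$ at every level, with or without censoring. For the Lomax family, which arises from exponential lifetimes with gamma frailty, we can find the order of the loss.

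**Proposition 1.** *Assume [A2], let $|\mu|_s\le L$, and let*
$$1-F(t|x)=[1+\nu\{t-\mu(x)\}]^{-1/\nu}\quad(t\ge\mu(x)),\qquad 1-G=(1-F)^\gamma,$$
*with $\nu>0$ and $\gamma\ge0$. Fix $\gamma$, $x$ and $a\in(0,\bar a)$.*

*(i) As $\nu\to\infty$, $(K/K_1)^{2/\theta}$ is bounded above and below by positive multiples of $1/\nu$.*

*(ii) For each $\nu$ and $\varepsilon>0$, the censoring law can be changed on $t>Q(a,x)$ only, preserving [A4], so that $K\ge(1-\varepsilon)K_1$.*

The change in (ii) affects neither $\sigma^2$ nor $V_{RDW}$. Yet it multiplies the sample size that an optimal procedure needs by a factor of order $\nu$.

# Notes

[1] If $\mathcal C_n$ is empty, set $W_n=0$. If the band is empty or unbounded, set $\hat D_n=0$. The proofs work on measurable events of high probability, so statements about the band may be read in inner probability.

[2] We use the reported variance only as an input to (8). Theorem 4 takes (7) as a hypothesis, and no proof here relies on a Bahadur representation for a particular estimator.

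# Appendix: Proofs

We write $\lesssim$ for an inequality up to a constant independent of $n$.

The following compactness fact is used repeatedly. A family with bounded $|\cdot|_s$ that is bounded in $L^1$ on a nondegenerate box is relatively compact in $C^k$ on compact sets. Indeed, each member is a Taylor polynomial plus a controlled remainder. Equivalence of norms on polynomials and the Arzelà–Ascoli theorem then apply.

Together with Fatou's lemma, this shows that $c_*$ is finite and attained. Rescaling and translating give
$$\sup_y|D^ru(y)|\le c_*|u|_s^{1-\theta}\|u\|_2^\theta. \tag{A.1}$$
For any prescribed positive values of $|u|_s$ and $\|u\|_2$, some $u$ has $D^ru(0)$ equal to the right side. We call such a $u$ *extremal*.

## A.1 Coverage and two auxiliary lemmas

**Proof of Lemma 1.** Put $T^*=-\log\{1-F(T|X)\}$ and $c=\bar a\wedge[-\log\{1-F(C|X)\}]$. Given $(X,C)$, the variable $T^*$ is standard exponential. Almost surely, one observation contributes
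$$\varphi(T^*,X)I(T^*\le c)-\int_0^{T^*\wedge c}(e^\varphi-1)\,db$$
to $\ell(Q,\varphi)$. The conditional expectation of the exponential of this quantity is
$$\int_0^ce^{\varphi(t,X)}\exp\Big(-\int_0^te^\varphi\Big)dt+\exp\Big(-\int_0^ce^\varphi\Big)=1.$$
Apply Markov's inequality and a union bound, conditionally on the design. Each of the families (2) and (3) rejects $Q$ with probability at most $\alpha/2$. ∎

A *strip* is an event $\{X\in E,\ u_1(X)<Y\le u_2(X)\}$, or its intersection with $\{d=1\}$. Here $E\in\mathcal E$ lies in a box of side $h$, and each $u_l$ either is $\pm\infty$ or satisfies $|u_l|_s\le L$. Let $\mathbb P_n$ be the empirical measure.

**Lemma A.1.** *There is a sequence $\varepsilon_n\to0$ such that, for every $P'\in\mathcal N_{1/4}(P)$, with probability at least $1-1/n$ all strips $S$ satisfy*
$$|\mathbb P_nS-P'S|\le\varepsilon_n(P'S+h^p\psi).$$

**Proof.** Strips whose boundaries are infinite or polynomial of degree at most $k$ belong to a fixed VC class. For such a class, the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give
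$$|\mathbb P_nS-P'S|\lesssim(P'S\,\log n/n)^{1/2}+\log n/n$$
simultaneously, with probability at least $1-1/n$. Since $\log n/n=h^p\psi^2$, the right side is $\lesssim\psi^{1/2}(P'S+h^p\psi)$.

For a general strip, divide its box into $m^p$ equal boxes. On each, Taylor's theorem gives inner and outer polynomial strips. Their probabilities differ by $O\{(h/m)^{p+s}\}$, because $(X,Y)$ has a bounded density. Summing over the boxes,
$$|\mathbb P_nS-P'S|\lesssim\psi^{1/2}(P'S+m^ph^p\psi)+m^{-s}h^p\psi.$$
Take $m=\lceil\log n\rceil$. ∎

By subdivision, the lemma extends to boxes of side $O(h)$, with $\varepsilon_n$ multiplied by a constant.

**Lemma A.2.** *We have $0<K(a,x)<\infty$. For every $\varepsilon>0$ there are $\delta>0$ and $w\in C_c^\infty\{(0,\infty)\times R^p\}$ such that*
$$|w(b)|_s\le(1-\delta)L\lambda(b,x)\qquad(b\le\bar a), \tag{A.2}$$
$$I_x^+(w):=I_x(w)+f_X(x)\int_{\bar a}^\infty\|\dot w(b)\|_2^2\,e^{-b}db<2\kappa,$$
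*and $D^rw(a,0)>(1-\varepsilon)\lambda(a,x)K(a,x)$. Consequently $K$ is lower semicontinuous.*

**Proof.** Finiteness follows from (A.1). Positivity follows by taking a small multiple of a smooth bump.

Take a nearly optimal $w\in\mathcal W(x)$ and set $w(b)=w(\bar a)$ for $b>\bar a$. Applying (A.1) to $w(b)-w(b')$ shows that $D^rw$ is jointly continuous for $b>0$. We make four changes in turn.

1. Multiply by a smooth cutoff in $b$ that rises from 0 to 1 on $[t,2t]$. The seminorm constraints are preserved. Since $\|w(b)\|_2^2\le b\int_0^b\|\dot w\|_2^2$, the squared $L^2$ change in $\dot w$ is $O(\int_0^{2t}\|\dot w\|_2^2)$. This vanishes as $t\to0$.

2. Mollify in $(b,y)$. The information and $D^rw(a,0)$ converge as the mollifier shrinks. By continuity of $\lambda$, the seminorm constraints hold up to a factor $1+o(1)$. Every $y$-derivative is now bounded uniformly in $b$.

3. Multiply by $\chi(y/t)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one near zero. As $t\to\infty$, the information converges. By Leibniz's rule, the seminorms increase by at most $O(t^{-(s-k)})$.

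4. Multiply by a cutoff in $b$ that falls from 1 to 0 on $[t,t+1]$, with $t$ large. This adds $O(e^{-t})$ to $I_x^+$.

Multiplication by a constant slightly below one now gives the required $w$. Its restriction to $b\le\bar a$ belongs to $\mathcal W(x')$ for all $x'$ near $x$, which proves lower semicontinuity. ∎

## A.2 Proof of Theorem 1

Decreasing $\alpha$ enlarges $\mathcal C_n$, so we may assume $\alpha_n\to0$. By Lemmas 1 and A.1, with probability tending to one uniformly, the true quantile function lies in $\mathcal C_n$ and the strip bound holds. We show that these two properties imply the bound on $W_n$ for small $\eta$ and large $n$. The bound for $\hat D_n$ then follows.

Suppose they do not. Along a subsequence there are then laws $P_n\in\mathcal N_{\eta_n}(P)$ with $\eta_n\to0$, samples with both properties, candidates $q_n^\pm\in\mathcal C_n$, and points $(a_n,x_n)\to(a_*,x_*)\in[a_0,\bar a]\times\mathcal D_0$ such that
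$$D^r(q_n^+-q_n^-)(a_n,x_n)>2(1+\varepsilon)K(a_n,x_n)h^{s-[r]}. \tag{A.3}$$
The rest of the argument is deterministic.

Let $Q_n$ be the quantile function of $P_n$. It satisfies $Q_n(a,x)=Q(a+O(\eta_n),x)$. Let $z_n\in\mathcal G_n$ be nearest to $x_n$, so that $(x_n-z_n)/h\to0$. For a fixed bounded nondegenerate box $B$, put $B_n=z_n+hB$. Constants below may depend on $B$. By Lemma A.1, $B_n$ contains $O(nh^p)$ design points.

*Step 1: increments of the residuals.* Let $q\in\mathcal C_n$ and $E\in\mathcal E$ with $E\subset B_n$. For grid levels $a'<a''$, (1) and (3) give
$$j\psi\Big|\sum_{X_i\in E}\{M_i^q(a'')-M_i^q(a')\}\Big|\lesssim\log n+j^2\psi^2nh^p(a''-a').$$
Taking $j=\min\{\lceil\log n\rceil,\lceil(a''-a')^{-1/2}\rceil\}$ yields
$$\Big|\sum_{X_i\in E}\{M_i^q(a'')-M_i^q(a')\}\Big|\lesssim nh^p\psi\Big\{\sqrt{a''-a'}+\frac1{\log n}\Big\}. \tag{A.4}$$
Each $M_i^q(a)+a$ is nondecreasing in $a$. Bracketing by adjacent grid levels therefore extends (A.4) to all $0\le a'<a''\le\bar a$.

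*Step 2: the rate.* Let $q_n$ be either $q_n^+$ or $q_n^-$. Let $e(a)$ be the $P_n$-probability that $X\in B_n$ and $Y$ lies between $q_n(a,X)$ and $Q_n(a,X)$. Let $e_1(a)$ be the same probability with the added requirement $d=1$.

We have $e\lesssim e_1$. Indeed, at points where $q_n(a,x)\le Q(a^+,x)$, [A4] bounds the censored subdensity by a multiple of the uncensored one. At other points the interval contains $(Q_n(\bar a,x),Q(a^+,x)]$, whose uncensored probability is bounded away from zero.

Let $\pi$ be a Taylor polynomial that approximates $(q_n-Q_n)(a,\cdot)$ on $B_n$ within $O(\psi)$. On $E=B_n\cap\{\pi>0\}$, the strip $q_n<Y\le Q_n$ has probability $O(h^p\psi)$. Sum the identity
$$N_i^{q_n}(a)-N_i^{Q_n}(a)=M_i^{q_n}(a)-M_i^{Q_n}(a)+\int_0^a(R_i^{q_n}-R_i^{Q_n})\,db \tag{A.5}$$
over $X_i\in E$. By (A.4) and Lemma A.1, the contribution of $E$ to $e_1(a)$ is $\lesssim h^p\psi+\int_0^ae$. The set $\{\pi<0\}$ is handled symmetrically, and $\{\pi=0\}$ contributes $O(h^p\psi)$. Gronwall's inequality now gives
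$$\sup_{0<a\le\bar a}e(a)\lesssim h^p\psi. \tag{A.6}$$

Put $v_n(a,y)=\psi^{-1}(q_n-Q_n)(a,z_n+hy)$, so that $|v_n(a,\cdot)|_s\le2L$. Fix $a'>0$. For $a\in[a',\bar a]$, the conditional density of $Y$ is bounded below within a fixed distance of $Q_n(a,x)$. Hence (A.6) gives
$$\int_B\min\{\psi|v_n(a,y)|,1\}\,dy\lesssim\psi.$$
Polynomials of degree at most $k$ satisfy $\int_B\min(|\pi|,1)\gtrsim\min(\sup_B|\pi|,1)$. Apply this to the Taylor polynomial of $\psi v_n(a,\cdot)$. It follows that $v_n$ is bounded on $[a',\bar a]\times B$.

*Step 3: passage to a limit.* From now on $\lambda$, $R$ and $f_X$ are evaluated at $x_*$. Define
$$w_n(a,y)=\lambda(a)v_n(a,y),\qquad \bar w_n(a)=\int_Bw_n(a,y)\,dy,$$
$$m_n(a)=\frac1{nh^p\psi}\sum_{X_i\in B_n}\{M_i^{q_n}(a)-M_i^{Q_n}(a)\}.$$
At $Q(a,x_*)$, the uncensored subdensity of $Y$ is $\lambda R$ and its full density is $-\lambda R'$. Step 2, Lemma A.1 and continuity give, uniformly on $[a',\bar a]$,
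$$\frac1{nh^p\psi}\sum_{X_i\in B_n}(N_i^{q_n}-N_i^{Q_n})=f_XR\,\bar w_n+o(1),$$
$$\frac1{nh^p\psi}\sum_{X_i\in B_n}(R_i^{q_n}-R_i^{Q_n})=f_XR'\,\bar w_n+o(1).$$
By (A.6) and Lemma A.1, the left side of the second display is bounded on all of $(0,\bar a]$.

Combine these facts with (A.4) and (A.5). Uniformly for $a,b\in[a',\bar a]$,
$$|R(a)\bar w_n(a)-R(b)\bar w_n(b)|\lesssim\sqrt{|a-b|}+o(1),\qquad|\bar w_n(a)|\lesssim\sqrt a+o(1),$$
with constants independent of $a'$. Pass to a diagonal subsequence. For every rational box, $\bar w_n$ then converges locally uniformly on $(0,\bar a]$ to a continuous function $\bar w$ with $\bar w(0+)=0$.

The functions $w_n(a,\cdot)$, $a\ge a'$, are relatively compact in $C^k$ on compact sets, and box integrals identify their limits. Thus there is a function $w$ such that $w_n(b_n,\cdot)\to w(b,\cdot)$ locally in $C^k$ whenever $b_n\to b>0$. By (A.5) and dominated convergence,
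$$m_n(a)\to f_X\Big\{R(a)\bar w(a)-\int_0^aR'\bar w\,db\Big\}. \tag{A.7}$$

Carry this out for both $q_n^+$ and $q_n^-$, obtaining limits $w^+$ and $w^-$. Henceforth let $w=(w^+-w^-)/2$. Since $Q_n$ cancels in this difference, $|w(a)|_s\le L\lambda(a)$.

*Step 4: the information constraint.* Let $\Phi$ be in the list of fine tests, and put $\varphi=\psi\Phi\{a,(x-z_n)/h\}$. By (A.6) and Lemma A.1,
$$\frac1{nh^p}\sum_{X_i\in B_n}R_i^{q_n^\pm}(b)\to f_X\,\mathrm{vol}(B)\,R(b)$$
boundedly in $b$. Together with (1) and (A.7), this gives
$$\frac{\ell(q_n^+,\varphi)+\ell(q_n^-,-\varphi)}{\log n}\to f_X\Big\{2\mathcal L(\Phi)-\iint\Phi^2R\,db\,dy\Big\}.$$
Here $\mathcal L$ is linear over the rationals. Its value at the indicator of $(0,a]\times B$ is $R(a)\bar w(a)-\int_0^aR'\bar w$, where $\bar w(a)=\int_Bw(a,y)\,dy$.

Both $\Phi$ and $-\Phi$ are in the list, so (2) bounds the limit by $2\kappa$. Optimizing over rational multiples of $\Phi$ gives
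$$\mathcal L(\Phi)^2\le\frac{2\kappa}{f_X}\iint\Phi^2R.$$
The list is dense in $L^2(R\,db\,dy)$. By the Riesz theorem, there is a function $\rho$ with $\mathcal L(\Phi)=\iint\Phi\rho R$ and $f_X\iint\rho^2R\le2\kappa$. Consequently
$$R(a)\bar w(a)-\int_0^aR'\bar w\,db=\int_0^aR(b)\int_B\rho(b,y)\,dy\,db.$$
This holds first for a dense set of $a$, and then for all $a$ by continuity.

It follows that $\bar w$ is absolutely continuous with derivative $\int_B\rho$. Since $\bar w(0+)=0$ and $B$ is any rational box, $w(a)=\int_0^a\rho\,db$. Therefore $w\in\mathcal W(x_*)$, and
$$\frac{D^r(q_n^+-q_n^-)(a_n,x_n)}{2h^{s-[r]}}\to\frac{D^rw(a_*,0)}{\lambda(a_*)}\le K(a_*,x_*).$$
This contradicts (A.3), because $K$ is positive and lower semicontinuous. ∎

## A.3 Proofs of Theorems 2 and 4

Both proofs use the same family of laws.

**Lemma A.3.** *Let $w\in C_c^\infty\{(0,\infty)\times R^p\}$ satisfy (A.2) at an interior point $x_0$. Fix $a\in(0,\bar a]$ and $\eta,t_0>0$. There are a law $P_0$ with quantile function $Q_0$ and a ball $O$ about $x_0$, of radius below $\eta$, with the following properties.*

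*(a) $Q_0(a,\cdot)$ is a polynomial of degree at most $k$ on the concentric ball $2O$.*

*(b) For large $n$, there are $m\asymp h^{-p}$ points $x_j\in O$, at mutual distances at least $t_0h$, such that for every $\omega\in\{-1,0,1\}^m$,*
$$Q_\omega(b,x)=Q_0\Big(b+\psi\sum_j\omega_j\,w\Big(b,\frac{x-x_j}h\Big),\ x\Big)$$
*is the quantile function of a law $P_\omega\in\mathcal N_\eta(P)$. The summands are supported in disjoint cells of diameter $O(h)$.*

*(c) On cell $j$, the function $y\mapsto\psi^{-1}(Q_\omega-Q_0)(a,x_j+hy)$ is within $\eta$ of $\omega_jw(a,y)/\lambda(a,x_0)$ in $C^k$.*

**Proof.** Choose $[b_1,b_2]\subset(0,\infty)$ whose interior contains $a$ and all levels in the support of $w$. We first smooth $Q$ and then flatten it near $x_0$.

*Smoothing.* Let $Z_1$ and $Z_2$ be independent, with smooth densities compactly supported in $(-1,0)$ and in the interior of $\mathcal D$. For small $t$ and $b\in[b_1/2,2b_2]$, put
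$$\tilde Q(b,x)=\mathbb E\,Q\{b+tZ_1,(1-t)x+tZ_2\}.$$
This function is smooth. As $t\to0$, it converges uniformly to $Q$, together with its $b$-derivative. For $b\le\bar a$ its seminorm is at most $(1-t)^sL$.

*Flattening.* Let $\pi(b,\cdot)$ be the Taylor polynomial of $\tilde Q(b,\cdot)$ of degree $k$ at $x_0$. Put
$$\check Q=\tilde Q-\chi(\tilde Q-\pi),\qquad\chi(x)=\chi_0(t'\log\|x-x_0\|),$$
where $\chi_0$ is smooth and falls from 1 to 0 on $[-2,-1]$. For $[j]\ge1$ we have $|D^j\chi|\lesssim t'\|x-x_0\|^{-[j]}$. Hence
$$D^j\check Q=(1-\chi)D^j\tilde Q+O(t')\qquad([j]=k+1).$$

If $s=k+1$, this gives $|\check Q|_s\le|\tilde Q|_s+O(t')$. If $s<k+1$, the function $\chi(\tilde Q-\pi)$ has bounded derivatives of order $k+1$ and shrinking support, so its seminorm vanishes as $t'\to0$. In both cases, for small $t'$, we have $|\check Q(b,\cdot)|_s\le L'<L$ for $b\le\bar a$. Also $\check Q-\tilde Q$ and its $b$-derivative are uniformly small.

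Set $Q_0=Q+\zeta(b)(\check Q-Q)$, where $0\le\zeta\le1$ is smooth, equals one on $[b_1,b_2]$, and is supported in $(b_1/2,2b_2)$. By convexity, $Q_0$ satisfies the Hölder bound. It agrees with $Q$ outside a compact range of levels, and is as close to $Q$ as we wish, along with its $b$-derivative. The density at level $b$ is $e^{-b}/\partial_bQ_0$. So $P_0$ satisfies [A1]–[A4] and has a density ratio to $P$ as close to one as we wish. Property (a) holds for small $O$.

*The perturbations.* For large $n$, the map $b\mapsto b\pm\psi w(b,y)$ is an increasing bijection of $[b_1,b_2]$ with derivative $1+O(\psi)$. Thus $P_\omega$ has density ratio $1+O(\psi)$ to $P_0$. On cell $j$,
$$\psi^{-1}(Q_\omega-Q_0)(b,x_j+hy)=\omega_j\,\partial_bQ_0(b,x_j)\,w(b,y)+o(1)$$
in $C^{k+1}$, uniformly in $b$ and $j$. If $Q_0$ is close enough to $Q$ and $O$ is small, this gives (c). By (A.2), it also shows that each bump has seminorm at most $(1-\delta/2)L$ for $b\le\bar a$.

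The $k$th derivatives of a bump are $O(h^{s-k})$. If the spacing is a sufficiently large multiple of $h$, the sum of the bumps therefore has seminorm at most $L$. At the perturbed levels $Q_0$ is a polynomial on $2O$, so the Hölder bound for $Q_\omega$ holds for pairs of points in $2O$. For a pair with one point outside $2O$, the bumps change the difference quotient by $o(1)$, and this is absorbed by $L-L'$. Hence (b) holds. ∎

**Proof of Theorem 2.** Take $w$ from Lemma A.2 at $(a,x_0)$, with $\varepsilon/2$ in place of $\varepsilon$. Apply Lemma A.3, reducing $\eta$ as needed. By (c), an estimator with the stated accuracy determines every sign of $\omega\in\{-1,1\}^m$. Give these signs the uniform prior. It suffices to show that the best probability of recovering all of them tends to zero.

Transform time by the cumulative hazard of $P_0$. In cell $j$, the transformed survival time has hazard $e^\varphi$ under $P_\omega$, where
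$$\varphi(b,x)=-\omega_j\psi\,\dot w\{b,(x-x_j)/h\}+O(\psi^2)$$
and $\varphi=0$ for $b\notin[b_1,b_2]$. An observation with transformed time $Y^*$ has log likelihood ratio
$$d\,\varphi(Y^*,X)-\int_0^{Y^*}(e^\varphi-1)\,db$$
with respect to $P_0$. This quantity is $O(\psi)$. Its conditional mean under $P_0$ is $-\int(e^\varphi-1-\varphi)R_0\,db$, where $R_0$ is the at-risk function of $P_0$.

Let $\ell_j^\pm$ be the sum of these terms over cell $j$ when $\omega_j=\pm1$. We have $R_0(b,x)\le e^{-b}$ for all $b$. For $b\le\bar a$, $x\in2O$ and small $\eta$, the value $R_0(b,x)$ is uniformly close to $R(b,x_0)$. Since $I_{x_0}^+(w)<2\kappa$, there is $\kappa'<\kappa$ such that, for large $n$ and all $j$,
$$\mathbb E_0\,\ell_j^\pm\ge-\kappa'\log n,\qquad\mathrm{Var}_0\,\ell_j^\pm\lesssim\log n.$$
Fix $\kappa''\in(\kappa',\kappa)$. Let $p_j$ be the $P_0$-probability, given the design, that both $\ell_j^+$ and $\ell_j^-$ exceed $-\kappa''\log n$. By Chebyshev's inequality, $m^{-1}\sum_jp_j\to1$ in probability.

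Given the design, the cells are independent experiments. The Bayes error for sign $j$ is
$$\tfrac12\,\mathbb E_0\{\min(e^{\ell_j^+},e^{\ell_j^-})\mid X_1,\dots,X_n\}\ge\tfrac12n^{-\kappa''}p_j.$$
The conditional probability of recovering all signs is therefore at most $\exp(-\frac12n^{-\kappa''}\sum_jp_j)$. Its expectation tends to zero, because $m=n^{\kappa+o(1)}$. ∎

**Proof of Theorem 4.** Put $t=\{2\kappa V/f_X(x_0)\}^{1/2}$. Mollifying and truncating an extremal function, as in Lemma A.2, gives $u\in C_c^\infty(R^p)$ with $|u|_s<L$, $\|u\|_2\le t$ and
$$D^ru(0)\ge(1-\varepsilon/2)c_*L^{1-\theta}t^\theta=(1-\varepsilon/2)(V/\sigma^2)^{\theta/2}K_1.$$
Let $w(b,y)=\lambda(a,x_0)\zeta(b)u(y)$, where $0\le\zeta\le1$ is a smooth bump with $\zeta(a)=1$. If its support is short, (A.2) holds.

Apply Lemma A.3 with all $\omega_j=1$. Take $t_0$ so large that the kernel windows at the points $x_j$ are disjoint and meet no other cell. Let $\eta=\eta_n\to0$ slowly enough that $m\ge h^{-p}/\log n$ and the windows lie in $2O$. By (7), (a) and (c), uniformly in $j$,
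$$h^{[r]-s}\{\tilde D_n(x_j)-D^rQ_n(a,x_j)\}=\int Hu-D^ru(0)+Z_j+o_{P_n}(1),$$
where $\psi Z_j$ is the stochastic sum in (7) at $x_j$.

Given the design, the $Z_j$ are independent and centred. By Bernstein's inequality, their conditional variances are
$$\{1+o_{P_n}(1)\}\frac{V\|H\|_2^2}{f_X(x_0)\log n}$$
uniformly in $j$.

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). It states that a unit-variance sum of independent centred terms bounded by $c$ exceeds $z$ with probability at least $\exp[-\{1+o(1)\}z^2/2]$ as $z\to\infty$ and $cz\to0$. Here $c\lesssim(nh^p)^{-1/2}$. Take $z=(2\kappa'\log n)^{1/2}$ for any $\kappa'<\kappa$. Since $m=n^{\kappa+o(1)}$, we obtain
$$\min_jZ_j\le-t\|H\|_2+o_{P_n}(1).$$
Finally, $\int Hu\le t\|H\|_2$. So the normalized error at some $x_j$ is at most $-D^ru(0)+o_{P_n}(1)$. ∎

## A.4 Evaluation of the constant

We suppress $x$ throughout this subsection. For $w\in\mathcal W$ and $0\le b<b'\le\bar a$, the Cauchy–Schwarz inequality gives
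$$\|w(b')-w(b)\|_2^2\le\frac{2\kappa}{f_X}\{A(b')-A(b)\}. \tag{A.8}$$

**Proof of Theorem 3.** Positivity is part of Lemma A.2. The bound $K\le K_1$ follows from (A.1) and from (A.8) with $(b,b')=(0,a)$.

For the lower bound, suppose $\beta<\infty$. Take an extremal $u$ with $|u|_s=L\lambda(a)/\beta$ and $\|u\|_2^2=2\kappa A(a)/f_X$. Set
$$w(b)=\frac{A(a\wedge b)}{A(a)}\,u. \tag{A.9}$$
Then $I(w)=2\kappa$, and
$$|w(b)|_s=\frac{L\lambda(b)}\beta\,\frac{\Gamma(a,b)}{\Gamma(a,a)}\le L\lambda(b).$$
Thus $K\ge\beta^{-(1-\theta)}K_1$. In particular, $\beta=1$ implies $K=K_1$.

For the converse, note first that the supremum in (5) is attained. Along a maximizing subsequence, $\dot w$ converges weakly in $L^2$. Each $w(b)$ then converges weakly, and hence locally in $C^k$ by the compactness fact. Both constraints in (4) pass to the limit.

Suppose $K=K_1$. Since $0<\theta<1$, a maximizer must have $|w(a)|_s=L\lambda(a)$ and must give equality in (A.8) for $(0,a)$. That equality forces
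$$\dot w(b)=\frac{I(b\le a)}{A(a)R(b)}\,w(a)\quad\text{for almost every }b.$$
So $w$ has the form (A.9) with $u=w(a)$. The constraint at level $b$ now reads $\Gamma(a,b)\le\Gamma(a,a)$. Hence $\beta=1$. ∎

**Proof of Corollary 1.** For $b>a$, the inequality $\Gamma(a,b)\le\Gamma(a,a)$ says that $\lambda(a)\le\lambda(b)$. For $b<a$, it says that $A(b)/\lambda(b)\le A(a)/\lambda(a)$. This proves (i).

Without censoring, $A(a)=e^a-1$. The two functions in (i) are then $f/(1-F)$ and $F/f$, evaluated at $Q(a)$. They are nondecreasing exactly when $\log(1-F)$ and $\log F$ are concave.

With censoring, $A(a)/(e^a-1)$ is the $e^b$-weighted average over $(0,a)$ of the nondecreasing function $1/\bar G(b)$. It is therefore nondecreasing. Multiplying by $F/f$ proves the last assertion. ∎

**Proof of Proposition 1.** Here
$$Q(b,x)=\mu(x)+\frac{e^{\nu b}-1}\nu,\qquad\lambda(b)=e^{-\nu b},\qquad R(b)=e^{-(1+\gamma)b},$$
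and [A1]–[A4] hold. In part (i), constants do not depend on $\nu$. By (6), $\lambda(a)K_1\asymp\lambda(a)^{1-\theta}$.

(i) Put $b_j=a+j/\nu$ for $0\le j\le J$, where $J$ is the integer part of $\nu(\bar a-a)$. For $w\in\mathcal W$, write
$$w(a)=w(b_J)+\sum_{j<J}\{w(b_j)-w(b_{j+1})\}.$$
The $j$th difference has seminorm at most $2L\lambda(a)e^{-j}$. By (A.8), its $L^2$ norm is $O(\nu^{-1/2})$. The term $w(b_J)$ has seminorm at most $L\lambda(a)e^{-J}$ and bounded $L^2$ norm. Applying (A.1) term by term gives
$$K/K_1\lesssim e^{-(1-\theta)J}+\nu^{-\theta/2}\sum_{j\ge0}e^{-(1-\theta)j}\lesssim\nu^{-\theta/2}.$$

For the reverse bound, take an extremal $u$ with $|u|_s=L\lambda(a)$ and $\|u\|_2^2=\kappa/(\nu f_X)$. For $\nu>1/a$, set $w(b)=(1-\nu|b-a|)_+u$. The seminorm constraints hold because $(1-|z|)_+\le e^{-z}$. The information constraint holds because $R\le1$. Hence $K/K_1\gtrsim\nu^{-\theta/2}$.

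(ii) Take $\bar G(b)=\exp\{-\gamma b-t(b-a)_+^2\}$. This law satisfies [A4] and leaves $K_1$ unchanged at level $a$. Let $u$ be extremal with $|u|_s=L\lambda(a)$ and $\|u\|_2^2=2\kappa A(a)/f_X$. Define $w$ by (A.9) for $b\le a$, and by $w(b)=e^{-\nu(b-a)}u$ for $b>a$.

The seminorm constraints hold below $a$ because $\lambda$ is decreasing, and they hold with equality above $a$. As $t\to\infty$, the information contributed by $b>a$ vanishes, so $I(w)\to2\kappa$. Rescaling $w$ by a factor tending to one shows that $K\to K_1$. ∎
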